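# Approximation Schemes for Individually Fair Max-Sum Diversification in $\ell_1$ Need Fairness Factor Exactly 3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study max-sum diversification under individual fairness: select $k$ of $n$ points with the largest sum of pairwise distances, so that each point is served within $\alpha$ times the distance to its $\frac nk$-th nearest neighbor. Li and Wang reduced this problem to matroid-constrained diversification while relaxing fairness by a factor of 3. We determine what a smaller factor $\gamma$ costs, assuming P ≠ NP. In $\ell_1$ of unbounded dimension and for every fixed $\alpha\ge1$, a polynomial-time approximation scheme exists if and only if $\gamma\ge3$. For $\alpha=1$ and $2\le\gamma<3$, the optimal diversity loss of a reduction to matroid constraints that is valid for every class of metrics is exactly $1+2/\gamma$. In Euclidean space of unbounded dimension, no scheme exists for $\gamma<\sqrt7$ when $\alpha=1$ or $\alpha>\sqrt3$, while one exists for $\gamma=1+\max\{\sqrt3,2/\alpha\}$. In fixed dimension, $\gamma=2$ suffices for both norms.

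## 1 Introduction

A small summary of a data set is often expected to be both diverse and representative. Li and Wang [15] combined these goals by maximizing diversity under the individual fairness constraint of Jung, Kannan, and Lutz [12]. Their $(\beta,\gamma)$-bicriteria algorithms lose a factor $\beta$ in diversity and a factor $\gamma$ in fairness. For max-sum diversification, they turn a $\beta$-approximation under matroid constraints into a $(\beta(4+\varepsilon),3)$-bicriteria approximation. They ask whether the fair problems are strictly harder to approximate than the unconstrained ones, and whether better matroid algorithms lead to better fair algorithms.

This paper focuses on these questions for metrics in which the matroid problem is easy. Max-sum diversification under a matroid constraint has a polynomial-time approximation scheme (PTAS) in $\ell_1$ and $\ell_2$ of any dimension [4], which are the usual distances for feature vectors such as those in [15]. Moreover, a 2-fair selection can always be found greedily [12]. One might therefore hope for near-optimal diversity with fairness factor 2. We show that this is impossible, and that in $\ell_1$ the factor 3 of Li and Wang cannot be lowered at all.

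**Our Contributions.** All lower bounds below assume P ≠ NP.

- **The $\ell_1$ Norm:** For every fixed $\alpha\ge1$ there is $\varepsilon_0>0$ such that no $(1+\varepsilon_0,\gamma)$-bicriteria approximation exists for any $\gamma<3$. A $(1+\varepsilon,3)$-bicriteria approximation exists for every $\varepsilon>0$. Since $\varepsilon_0$ does not depend on $\gamma$, the best ratio jumps at $\gamma=3$.
- **Reductions to Matroid Constraints:** For $2\le\gamma<3$, a $\beta$-approximation under matroid constraints gives a $(\beta(1+2/\gamma),\gamma)$-bicriteria approximation on the same class of metrics. For $\alpha=1$, the loss $1+2/\gamma$ is optimal. It decreases from 2 toward $5/3$ and then drops to 1 at $\gamma=3$.
- **The Euclidean Norm:** For $\alpha=1$ and for every fixed $\alpha>\sqrt3$, there is no scheme with $\gamma<\sqrt7$. For every $\alpha\ge1$, there is one with $\gamma=1+\max\{\sqrt3,2/\alpha\}$. For $\alpha>\sqrt3$, the threshold thus lies between 2.645 and 2.733.

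The geometric lower bounds use unbounded dimension. This is necessary, as we give a scheme with $\gamma=2$ in every fixed dimension. Our results answer the hardness question of [15] for max-sum diversification in $\ell_1$ and $\ell_2$, including parameter ranges in which fair selections always exist and are easy to find.

## 2 Related Work

**Max-Sum Diversification.** In general metrics, local search gives a 2-approximation under a matroid constraint [1], which is optimal under the planted clique conjecture [3]. Cevallos, Eisenbrand, and Zenklusen [4] gave local-search schemes for negative-type distances under matroid and matroid intersection constraints. Combining their result with [15] yields a $(4+\varepsilon,3)$ guarantee in $\ell_1$ and $\ell_2$. The hardness results in [15] are inherited from the unconstrained problem in general metrics and do not apply to these norms. Our Lemma 5 adapts the analysis of [4], including its use of short pieces of long alternating cycles, to edge covers of a prescribed size.

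**Supplier Problems.** The approximation threshold of $k$-supplier is 3 in general metrics [11]. In Euclidean space, Feder and Greene [9] proved hardness below $\sqrt7$ by drawing subdivided vertex cover instances with $120^\circ$ junctions. Nagarajan, Schieber, and Shachnai [17] obtained $1+\sqrt3$ using edge covers, and Lee, Nagarajan, and Wang [14] extended this to non-uniform radii. We borrow both geometric ideas. Supplier hardness does not transfer directly, because here every client may be selected, every supplier must be served, and the radii are dictated by the data.

**Individual Fairness in Clustering and Facility Location.** The greedy filtering that we use appears in [12, 16, 18], and the connection to matroids is developed in [18]. Dabas, Khuller, and Maiti [6] recently showed that radius factor 3 is necessary for a constant-factor approximation of individually fair facility location. Their reduction uses separate sets of facilities and clients, and it concerns opening costs rather than diversity.

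## 3 Problem Definition

Let $(P,d)$ be a metric space with $n$ points, let $2\le k\le n$, and let $B(x,s)$ be the closed ball of radius $s$ around $x$ in $P$. The diversity of $S\subseteq P$ is
$$\mathsf{div}(S)=\sum_{x\in S}\sum_{y\in S}d(x,y).$$
The parameter $\alpha\ge1$ is a fixed rational number. Unless stated otherwise, the dimension of a point set in $\ell_1$ or $\ell_2$ is part of the input.

**Definition 1 (Fair Radius).** *The fair radius $r(x)$ is the least $s$ with $|B(x,s)|\ge n/k$. We call $B(x,r(x))$ the fair ball of $x$.*

**Definition 2 ($\alpha$-Fair Selection).** *A set $S\subseteq P$ is $\alpha$-fair if $|S|=k$ and $d(x,S)\le\alpha r(x)$ for all $x\in P$.*

**Definition 3 (Bicriteria Approximation).** *A $(\beta,\gamma)$-bicriteria approximation is a polynomial-time algorithm that, whenever an $\alpha$-fair set exists, returns a $\gamma\alpha$-fair set $S$ with $\beta\cdot\mathsf{div}(S)\ge\mathsf{div}(O)$ for every $\alpha$-fair $O$. A scheme with fairness factor $\gamma$ provides a $(1+\varepsilon,\gamma)$-bicriteria approximation for every fixed $\varepsilon>0$.*

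A metric has *negative type* if $\sum_{x,y}z_xz_yd(x,y)\le0$ whenever $\sum_xz_x=0$. Both $\ell_1$ and $\ell_2$ have negative type.

**Fact 1 ([4]).** *For negative-type metrics, maximizing $\mathsf{div}$ over the bases of a matroid has a PTAS.*

We also use a second class of metrics with this property.

**Definition 4 (Near-Star).** *A $\Delta$-near-star is a metric given with weights $w:P\to\mathbb R_{\ge0}$ such that $d(x,y)\le w(x)+w(y)$ for all $x\ne y$, and for each $x$ the inequality is strict for at most $\Delta$ points $y\ne x$.*

In a $\Delta$-near-star, every $k$-set $S$ satisfies
$$2(k-1-\Delta)\,w(S)\le\mathsf{div}(S)\le2(k-1)\,w(S).\tag{1}$$
For fixed $\Delta$, this gives a PTAS under any matroid: enumerate all bases if the rank is small, and otherwise take a base of maximum weight.

**Hardness of Approximation.** We reduce from two known gap problems. Here $\mathrm{vc}$ denotes the minimum size of a vertex cover.

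**Fact 2 ([2, 5]).** *There is $\delta_0>0$ such that, given a simple cubic graph $G$ and an integer $\tau_0$, it is NP-hard to distinguish $\mathrm{vc}(G)\le\tau_0$ from $\mathrm{vc}(G)\ge\tau_0+\delta_0|V(G)|$.*

**Fact 3 ([7]; bounded-degree form in [10, Theorem 5]).** *For every $t\ge3$ and $\eta>0$ there is $D$ such that, for $t$-uniform hypergraphs with $N$ vertices and maximum degree at most $D$, it is NP-hard to distinguish $\mathrm{vc}\le(1+\eta)N/(t-1)$ from $\mathrm{vc}\ge(1-\eta)N$.*

Each reduction produces an $\alpha$-fair set of large diversity in the first (YES) case. In the second (NO) case, it bounds the diversity of every $\gamma\alpha$-fair set. Checking the output of a sufficiently good bicriteria algorithm would then distinguish the cases.

## 4 Our Lower Bounds

Our instances contain points for both the vertices and the edges of a graph. Selecting edge points makes fairness easy, but we place them closer to the origin than vertex points. Almost all pairs in the intended solution have disjoint supports, so its diversity is governed by the norms. A nearly optimal selection must then consist almost entirely of points other than edge points, and it reveals a small vertex cover.

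Take $G$ from Fact 2 and replace it by $|V(G)|$ disjoint copies. Let $H_1$ be obtained by replacing every edge with a path of three edges. Let $H_2$ be obtained from $H_1$ by replacing every edge with a path of five edges. Replacing an edge with a path of $2j+1$ edges raises $\mathrm{vc}$ by exactly $j$. Hence there is an absolute constant $\delta>0$ such that, for $q\in\{1,2\}$ and $H_q=(V,E)$, it is NP-hard to distinguish
$$\mathrm{vc}(H_q)\le\tau\quad\text{from}\quad\mathrm{vc}(H_q)\ge\tau+\delta|E|.\tag{2}$$
Every component of $H_q$ has $o(|V|)$ vertices. We have $|V|\le|E|$, and we may assume $\tau<|V|$.

**Definition 5 (Drawing).** *Let $0<\theta\le1<\sigma\le3$, $R\ge3$, and $R'<R$ be constants. A drawing of $H_q$ assigns distinct nonnegative rational vectors in $\ell_q$ to its vertices and edges so that:*

1. *$\theta\le d(v,e)\le1$ if $v$ is an endpoint of $e$, and $d(v,e)\ge\sigma$ otherwise;*
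2. *distinct non-adjacent vertices are at distance at least 2;*
3. *each edge has at most 25 edges, including itself, at distance less than $\sigma$;*
4. *vertices have norm $R$, edges have norm at most $R'$, and different components use disjoint coordinates.*

We write $a\oplus b=(a^q+b^q)^{1/q}$. The next lemma adds points to a drawing so that the fair radii take the values we need.

**Lemma 1.** *Suppose that a drawing of $H_q$ can be computed in polynomial time. Suppose also that either $\alpha=1$, or $R'\oplus\frac1\alpha<R$ and $\alpha\theta\oplus1\ge2$. Then there is $\varepsilon_0>0$, depending only on $\alpha,R,R'$, such that for every $\gamma<\sigma$ no $(1+\varepsilon_0,\gamma)$-bicriteria approximation exists in $\ell_q$, unless P = NP.*

**Lemma 2.** *A drawing of $H_1$ in $\ell_1$ with $\theta=1$, $\sigma=3$, $R=3$, and $R'=2$ can be computed in polynomial time.*

**Lemma 3.** *For every fixed rational $\zeta\in(0,\frac1{10}]$, a drawing of $H_2$ in $\ell_2$ with $\theta=1-2\zeta$, $\sigma=\sqrt7\,\theta$, $R=\frac{100}{\zeta(1+2\zeta)}$, and $R'=\sqrt{R^2-2}$ can be computed in polynomial time.*

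The proofs are in Appendices A.1–A.3.

**Theorem 1.** *For every fixed $\alpha\ge1$ there is $\varepsilon_0>0$ such that, for every $\gamma<3$, no $(1+\varepsilon_0,\gamma)$-bicriteria approximation exists in $\ell_1$, unless P = NP.*

This follows from Lemmas 1 and 2, since $2+1/\alpha<3$ and $\alpha+1\ge2$ for $\alpha>1$.

**Theorem 2.** *Let $\alpha=1$ or $\alpha>\sqrt3$. For every $\gamma<\sqrt7$, no scheme with fairness factor $\gamma$ exists in $\ell_2$, unless P = NP.*

This follows from Lemmas 1 and 3. Choose $\zeta$ so small that $\sigma>\gamma$ and, if $\alpha>\sqrt3$, also $\alpha\theta\ge\sqrt3$.

The gaps in these two theorems are small constants. On near-stars we obtain the exact gap.

**Theorem 3.** *Let $\alpha=1$, $2\le\gamma<3$, and $\varepsilon>0$. There is a constant $\Delta$ such that no $(1+2/\gamma-\varepsilon,\gamma)$-bicriteria approximation exists on $\Delta$-near-stars, unless P = NP.*

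*Proof Sketch.* In an instance from Fact 3, we give hyperedges weight about $\gamma/2$ and vertices weight about $\gamma/2+1$. In the YES case, $k\approx N/t$ vertices form a fair selection. A selected hyperedge serves only the hyperedges that its $t$ vertices cover, so in the NO case almost all selected points must be hyperedges. Inequality (1) gives the ratio. The full proof is in Appendix A.4. □

## 5 Our Algorithms

We now give the corresponding upper bounds. Put $\rho(x)=\alpha r(x)$.

```
Algorithm 1: FILTER(λ)
C ← ∅
for each x ∈ P, in nondecreasing order of ρ(x):
    if C = ∅ or d(x, C) > λ·ρ(x) then add x to C
return C = {c_1, ..., c_m} and the regions B_i = B(c_i, ρ(c_i))
```

**Overview of Algorithm 1.** For $\lambda=2$, this is the region construction used in [15]. A selection can be made fair either by meeting all regions or by containing all centers. The first option keeps the optimal solution feasible, while the second saves 1 in the fairness factor. The next lemma collects the standard properties [12, 14, 15]. We write $\rho_i=\rho(c_i)$.

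**Lemma 4.** *The output of Algorithm 1 has the following properties.*

1. *$d(c_i,c_j)>\lambda\max\{\rho_i,\rho_j\}$ for $i\ne j$, and every $\alpha$-fair set meets every region.*
2. *A $k$-set containing $C$ is $\lambda\alpha$-fair. A $k$-set meeting every region is $(\lambda+1)\alpha$-fair.*
3. *If $\lambda\alpha\ge2$, then $m\le k$. If $\lambda\ge2$, the regions are disjoint. If $\lambda\ge\sqrt3$ and $P\subset\ell_2$, no point lies in three regions.*

The proof is in Appendix A.5.

**Theorem 4.** *Suppose that maximizing $\mathsf{div}$ over matroid bases has a polynomial-time $\beta$-approximation on a class of metrics. Then, for every $\alpha\ge1$, this class has a $(\beta,3)$-bicriteria approximation, and a $(\beta(1+2/\gamma),\gamma)$-bicriteria approximation for each $2\le\gamma<3$.*

*Proof Sketch.* The first statement is a direct analysis of the reduction of Li and Wang. For the second, we force the centers of FILTER($\gamma$) into the solution and charge the displacement of optimal points to the separation between centers. The full proof is in Appendix A.6. □

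Near-stars have a PTAS under matroid constraints, so Theorem 3 shows that the loss $1+2/\gamma$ cannot be reduced for $\alpha=1$.

To obtain a Euclidean scheme below factor 3, we allow the regions to overlap.

**Lemma 5.** *Let $d$ be a negative-type metric. Let $B_1,\dots,B_m\subseteq P$ be nonempty sets with $m\le k$ and with no point in three of them. Then maximizing $\mathsf{div}$ over the $k$-sets meeting every $B_i$ has a PTAS.*

The proof is in Appendix A.7.

**Theorem 5.** *For every $\alpha\ge1$, there is a scheme with fairness factor*

1. *$3$ in negative-type metrics, including $\ell_1$;*
2. *$1+\max\{\sqrt3,2/\alpha\}$ in $\ell_2$;*
3. *$2$ in $\ell_1$ or $\ell_2$ of fixed dimension.*

Part 1 follows from Theorem 4 and Fact 1. Part 2 follows from Lemmas 4 and 5 with $\lambda=\max\{\sqrt3,2/\alpha\}$. Part 3 is proved in Appendix A.8.

## 6 Conclusion

Assuming P ≠ NP, the fairness factor 3 of Li and Wang is exactly what near-optimal max-sum diversity requires in $\ell_1$. For $\alpha=1$ and $2\le\gamma<3$, a general reduction to matroid constraints loses exactly $1+2/\gamma$.

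Several questions remain open. In $\ell_1$ with $2\le\gamma<3$, we only locate the best ratio between $1+\varepsilon_0$ and $1+2/\gamma$. We do not determine the exact Euclidean threshold: for $\alpha=1$ it lies in $[\sqrt7,3]$, and our lower bound does not cover $1<\alpha\le\sqrt3$.

## A Missing Proofs

### A.1 Proof of Lemma 1

*Proof.* We reduce from (2) and identify vertices and edges with their vectors. A *fresh vector* is a standard unit vector in a coordinate used nowhere else. The instance has three kinds of points:

- *outer* points, which represent vertices;
- *inner* points, which represent edges;
- $F=k-\tau$ *remote* points, each equal to $2R$ times a fresh vector.

In the YES case, fix a vertex cover with exactly $\tau$ vertices. Let $S^*$ consist of one outer point for each of them, together with all remote points.

**Construction for $\alpha=1$.** Set $k=|V|-1$ and $\mu=|V|(|E|+F)$. Choose a rational $\xi\in(0,1]$ with $\gamma(1+\xi)<\sigma$. The inner points are the edges. The outer points are $\mu$ *twins* of each vertex $v$, each equal to $v$ plus $\xi$ times a fresh vector. Then $n=\mu|V|+|E|+F$, and so
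$$\mu+|E|+F<n/k\le2\mu.$$
Hence $r(e)\le1+\xi$ for every edge $e$, and every fair ball contains twins of two distinct vertices.

We check that $S^*$ is 1-fair. The endpoints of an edge $e$ are its two nearest vertices. The fair ball of $e$ therefore contains all twins of both endpoints and meets $S^*$.

By properties 1 and 2 of the drawing, some neighbor $u$ of a vertex $v$ is a nearest other vertex to $v$. The fair ball of a twin of $v$ therefore contains all twins of $v$ and of $u$, so it also meets $S^*$. Remote points belong to $S^*$.

**Construction for $\alpha>1$.** Set $k=|E|+1$, so that $F\ge2$, and set $M=|V|+|E|+F$. The outer points are the vertices. The inner points are the edges and $M-1$ *satellites* of each edge $e$, each equal to $e$ plus $1/\alpha$ times a fresh vector. Then $n=(M-1)k+1$, so $\lceil n/k\rceil=M$ and $r(e)\le1/\alpha$.

We check that $S^*$ is $\alpha$-fair. Only points $x$ whose fair ball misses $S^*$ need attention. There are exactly $M$ non-satellites, and at least two of them lie in $S^*$. Such a ball therefore contains at least two satellites. There are three cases.

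- If $x$ is an edge, then $\alpha r(x)\ge1\ge d(x,S^*)$.
- If $x$ is a satellite, then $\alpha r(x)\ge1\oplus1\ge1\oplus\frac1\alpha\ge d(x,S^*)$.
- If $x$ is a vertex, then $\alpha r(x)\ge\alpha\theta\oplus1\ge2\ge d(x,S^*)$.

**Diversity in the YES case.** In both constructions, the outer points have a common norm $R_1\in[R,R+1]$. The inner points have norm at most $R_2<R$, where $R_2=R'$ in the first construction and $R_2=R'\oplus\frac1\alpha$ in the second. Put $\eta=\min\{1,R-R_2\}$ and
$$\Psi(S)=\sum_{x\in S}\ \sum_{y\in S\setminus\{x\}}\|x\|\oplus\|y\|.$$
All coordinates are nonnegative. Thus $d(x,y)\le\|x\|\oplus\|y\|$, with equality if the supports are disjoint.

Let $\Psi^*$ be the value of $\Psi$ on a list of $F$ norms equal to $2R$ and $\tau$ norms equal to $R_1$. Note that $\Psi^*\le4Rk(k-1)$. Since components have $o(|V|)$ vertices, only $o(k^2)$ pairs in $S^*$ have overlapping supports. Hence
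$$\mathsf{div}(S^*)\ge\Psi^*-o(k^2).$$

**Diversity in the NO case.** Let $S$ be $\gamma\alpha$-fair. Then every edge has a point of $S$ at distance less than $\sigma$. An outer point is this close only to incident edges, an inner point to at most 25 edges, and a remote point to none.

Suppose $S$ omits $j$ remote points and contains $c$ inner points. It then contains $\tau+j-c$ outer points, so
$$\tau+\delta|E|\le\mathrm{vc}(H_q)\le(\tau+j-c)+25c.$$
It follows that $\max\{j,c\}\ge\delta|E|/25\ge\delta k/50$.

Compare the sorted list of norms of $S$ with the list defining $\Psi^*$. No entry is larger, and at least $\max\{j,c\}$ entries are smaller by at least $\eta$. Lower the entries one at a time. If $a\ge R$, $0\le a'\le a-\eta$, and $0\le b\le2R$, then
$$(a\oplus b)-(a'\oplus b)\ge\eta/5.$$
This is immediate for $q=1$. For $q=2$, the difference is at least $\eta a/(2\sqrt{a^2+b^2})\ge\eta/(2\sqrt5)$. Each entry occurs in $2(k-1)$ terms, so
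$$\mathsf{div}(S)\le\Psi(S)\le\Psi^*-\frac{\delta\eta}{125}\,k(k-1).$$

Take $\varepsilon_0=\delta\eta/(1000R)$. For large $k$, the value $\mathsf{div}(S^*)/(1+\varepsilon_0)$ in the YES case exceeds this bound by $\Omega(k^2)$. □

### A.2 Proof of Lemma 2

*Proof.* Use one coordinate $(u,e)$ for each vertex $u$ of the cubic graph and each edge $e$ at $u$. Identify sets of coordinates with their indicator vectors, and let $T_u$ be the set of the three coordinates of $u$.

For $e=uv$, write $T_u\setminus\{(u,e)\}=\{a,b\}$ and $T_v\setminus\{(v,e)\}=\{a',b'\}$. Assign to the four vertices of the path replacing $e$ the triples
$$T_u,\quad\{a,b,b'\},\quad\{b,b',a'\},\quad T_v,$$
and assign to its three edges the pairs $\{a,b\}$, $\{b,b'\}$, $\{b',a'\}$.

Each assigned pair lies only in the triples of its two endpoints. For $\{a,b\}$ and $\{b',a'\}$, this holds because the three edges at a vertex $u$ use different pairs of $T_u$. For $\{b,b'\}$, it holds because the graph is simple, so only two triples meet both $T_u$ and $T_v$.

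A pair is at distance 1 from a triple containing it and at distance at least 3 from any other triple. Distinct triples are at distance at least 2. Two pairs at distance less than 3 intersect, and each coordinate lies in at most four assigned pairs. This proves properties 1–3, and property 4 is immediate. □

### A.3 Proof of Lemma 3

*Proof.* We draw each component in its own coordinates. Properly color the edges of $H_1$ with three colors: give distinct colors to the edges at each cubic vertex, and then give each middle edge a color missing from its two neighbors.

**Initial placement.** Let $L=2+2\sqrt3$. For each vertex $u$ of $H_1$, let $o_u$ be $L/\sqrt2$ times a fresh vector, so that these points are pairwise at distance $L$. In a separate coordinate plane, take unit vectors $f_1,f_2,f_3$ at mutual angles of $120^\circ$, and let $z=(3,3)$.

For an edge $uv$ of color $i$, the map
$$(s,y)\mapsto(1-s/L)\,o_u+(s/L)\,o_v+yf_i+z$$
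is an isometric embedding of the plane. Place the six vertices of the path replacing $uv$ at the images of
$$(0,0),\ (0,2),\ (\sqrt3,3),\ (L-\sqrt3,3),\ (L,2),\ (L,0).$$
Consecutive vertices are at distance 2. Place each edge at the midpoint of its endpoints. We call this path an *arch* and call $y$ the *height*. All vectors are nonnegative and have norm less than 10.

We claim that each vertex is at distance at least $\sqrt7$ from every non-incident edge and every other non-adjacent vertex. There are four cases.

- *Both lie on one arch.* The claim is clear if their $s$-coordinates differ by at least $L/2>\sqrt7$. Up to reflection, three pairs remain. The vertex $(0,0)$ and the midpoint $(\sqrt3/2,5/2)$ are at distance $\sqrt7$. So are the vertex $(\sqrt3,3)$ and the midpoint $(0,1)$. The vertices $(0,0)$ and $(\sqrt3,3)$ are at distance $\sqrt{12}$.
- *One is a vertex of $H_1$, and the other lies on an arch not containing it.* The distance is at least $\sqrt3L/2$.
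- *They are interior to different arches with a common end.* These arches have different colors. The heights satisfy $y\ge2$ and $y'\ge1$, so the distance is at least $\sqrt{y^2+yy'+y'^2}\ge\sqrt7$.
- *They lie on arches with no common end.* Any two points of such arches are at distance at least $L/\sqrt2>3.8$.

The last bound also shows that edges within distance 3.8 of a given edge lie on at most five arches. There are at most 25 such edges.

**Adjusting the norms.** Let $Z=100/\zeta$ and add one more coordinate. Give it the value $\sqrt{Z^2-\|v\|^2}$ for a vertex $v$ and the value $Z-\zeta$ for an edge. All these values lie in $[Z-\zeta,Z]$, so distances within a component do not decrease and grow by at most $\zeta$. Vertices now have norm $Z$. Edges have squared norm at most $100+(Z-\zeta)^2\le Z^2-99$.

Finally, scale by $1/(1+2\zeta)$. Vertices have norm exactly $R$, and all required inequalities hold with constant slack. Up to permuting coordinates and ignoring zeros, only constantly many different vectors occur. Rational points are dense on a sphere of rational radius. We can therefore perturb these vectors to rational ones while preserving their supports, the vertex norms, and all inequalities. □

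### A.4 Proof of Theorem 3

*Proof.* Fix a rational $g\in(\gamma,3)$ and an integer $t\ge4$. Apply Fact 3 with $\eta=1/t$, and let $E$ be the set of hyperedges. Let $N'$ be the number of non-isolated vertices. We may assume $N'\ge(1-1/t)N$, since otherwise the instance is not a NO instance. Set
$$k=\left\lfloor\frac{(t+1)N}{t(t-1)}\right\rfloor,\qquad\mu=D+2.$$
For large $N$, we have $N/(t-1)\le k\le N'$.

**The metric.** Let $P$ contain one point of weight $g/2$ for each hyperedge, and $\mu$ copies of weight $g/2+1$ of each non-isolated vertex. Form a bipartite graph by joining each hyperedge to all copies of its vertices. For $x\ne y$, let $d(x,y)$ be the minimum of $w(x)+w(y)$ and their distance in this graph.

Weights differ by 1 along each edge. Hence $d$ is the shortest-path metric obtained by adding an auxiliary root joined to each $x$ at length $w(x)$. Since $w(x)+w(y)<5$ and the bipartite graph has maximum degree $t\mu$, the metric is a $\Delta$-near-star with $\Delta=(t\mu)^5$.

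**Fair radii.** We have $n=\mu N'+|E|$ and $|E|\le DN/t$. Therefore
$$D+2\le n/k\le(t-1)(\mu+D/t)\le t\mu.$$
Thus each hyperedge has fair radius 1. A vertex copy has at most $D+1$ points at distance less than 2, including itself, so its fair radius is at least 2.

**YES case.** Take a vertex cover consisting of $k$ non-isolated vertices and select one copy of each. Every hyperedge is within distance 1 of this set, and every copy is within distance 2. The set is therefore 1-fair. By (1), its diversity is at least $2(k-1-\Delta)k(g/2+1)$.

**NO case.** Let $S$ be $\gamma$-fair, with $a$ vertex copies and $k-a$ hyperedges. Since $\gamma<g<3$, each hyperedge $e$ is served either by a copy of one of its vertices or by a hyperedge meeting $e$. The selected vertices, together with all vertices of the selected hyperedges, therefore form a vertex cover. Hence
$$a+t(k-a)\ge\Big(1-\frac1t\Big)N\ge\frac{(t-1)^2}{t+1}\,k\ge(t-3)k,$$
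which gives $a\le3k/(t-1)$. By (1),
$$\mathsf{div}(S)\le2(k-1)k\Big(\frac g2+\frac3{t-1}\Big).$$

As $k$ grows, the ratio of the two bounds tends to $(g+2)/(g+\frac6{t-1})$. This exceeds $1+2/\gamma-\varepsilon$ when $g$ is close to $\gamma$ and $t$ is large. □

### A.5 Proof of Lemma 4

*Proof.* The separation in part 1 follows from the scanning order. An $\alpha$-fair set meets $B_i$ because it serves $c_i$.

Every $x$ has a center $c_i$ with $\rho_i\le\rho(x)$ and $d(x,c_i)\le\lambda\rho(x)$. Together with the triangle inequality, this gives part 2.

If $\lambda\alpha\ge2$, the fair balls of the centers are disjoint. Each has at least $n/k$ points, so $m\le k$. If $\lambda\ge2$, part 1 makes the regions disjoint.

Finally, suppose a Euclidean point $x$ lies in three regions. Among the three vectors $c_i-x$, either one is zero or two make an angle of at most $120^\circ$. In both cases, two centers satisfy $d(c_i,c_j)\le\sqrt3\max\{\rho_i,\rho_j\}$. For $\lambda\ge\sqrt3$, this contradicts part 1. □

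### A.6 Proof of Theorem 4

*Proof.* Let $O$ be an optimal $\alpha$-fair set.

**Factor 3.** Run FILTER(2). The regions are disjoint, so the $k$-sets meeting all of them are the bases of the transversal matroid of $B_1,\dots,B_m$ and $k-m$ copies of $P$. Every base is $3\alpha$-fair, and $O$ is a base. Apply the $\beta$-approximation.

**Factor $2\le\gamma<3$.** We may assume $k\ge5$, since smaller cases can be enumerated. Run FILTER($\gamma$). The $k$-sets containing $C$ are $\gamma\alpha$-fair and form the bases of a partition matroid. It suffices to exhibit one such set $O'$ with $\mathsf{div}(O)\le(1+2/\gamma)\,\mathsf{div}(O')$.

Suppose $m=1$. If $c_1\in O$, take $O'=O$. Otherwise replace by $c_1$ the point of $O$ with the smallest sum of distances to $O$. This retains a fraction at least $1-2/k\ge3/5\ge\gamma/(\gamma+2)$ of the diversity.

Now suppose $m\ge2$. Choose $o_i\in O\cap B_i$, with $o_i=c_i$ if $c_i\in O$. The regions are disjoint, so replacing every $o_i$ by $c_i$ gives a $k$-set $O'$. For $i\ne j$, Lemma 4 gives
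$$\rho_i+\rho_j\le\frac2\gamma\,d(c_i,c_j),\tag{3}$$
and hence $d(o_i,o_j)\le(1+2/\gamma)\,d(c_i,c_j)$.

For any other point $y\in O$, substitute $d(c_i,c_j)\le d(c_i,y)+d(c_j,y)$ in (3) and sum over all pairs. This yields $\sum_i\rho_i\le\frac2\gamma\sum_id(c_i,y)$, so
$$\sum_id(o_i,y)\le\Big(1+\frac2\gamma\Big)\sum_id(c_i,y).$$
All remaining distances are unchanged. Adding these bounds proves the claim. □

### A.7 Proof of Lemma 5

*Proof.* We use local search with bounded exchanges, as in [4, 13]. The additional point is that $m\le k$ supplies enough redundant points to keep the size exactly $k$.

Fix an integer $p\ge4$. If $k<p(p+1)$, enumerate all $k$-sets. Otherwise start from any feasible $k$-set. For up to $pk$ rounds, apply the best improving feasible exchange of at most $p+1$ points for equally many others.

Let $A$ be the current set and $O$ an optimal set. Put $h(x)=\sum_{a\in A}d(x,a)$ and extend $h$ additively, so that $h(A)=\mathsf{div}(A)$. The triangle inequality gives $d(x,y)\le(h(x)+h(y))/k$. Exchanging $X\subseteq A$ for $Y\subseteq P\setminus A$, where $|X|=|Y|\le p+1$, therefore gains at least
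$$2h(Y)-2h(X)-2\sum_{x\in X,\,y\in Y}d(x,y)\ \ge\ 2\Big(1-\frac1p\Big)h(Y)-2\Big(1+\frac1p\Big)h(X).\tag{4}$$

**Alternating sequences.** Choose $a(i)\in A\cap B_i$ and $o(i)\in O\cap B_i$, with $a(i)=o(i)$ whenever $B_i$ meets $A\cap O$. For every other $i$, join $a(i)$ to $o(i)$. This gives a bipartite multigraph on $A\setminus O$ and $O\setminus A$ with maximum degree at most 2.

Its components are even cycles and paths, counting isolated vertices as paths. The two sides have equal size, so paths with an extra $A$-point and paths with an extra $O$-point are equally numerous. Concatenate them in pairs, and close every resulting or balanced path cyclically.

We obtain a partition of $A\triangle O$ into alternating cyclic sequences in which the ends of every edge are consecutive. In each sequence, all but at most two $A$-points have degree 2 in the multigraph. Call a sequence *long* if it has more than $p$ points of $A$, and *short* otherwise. Let $\ell$ be the total number of $A$-points in long sequences.

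**Spare points.** Call a point of $A$ *spare* if it is not $a(i)$ for any $i$. Suppose $\ell>0$, so that $\ell\ge5$. At least $3\ell/5$ points of $A$ equal $a(i)$ for two indices $i$. Hence there are at least $k-m+3\ell/5\ge3\ell/5$ spare points. At least $3\ell/5-2\ge\ell/5$ of them lie outside any given sequence, and one of these has $h$-value at most $5h(A)/\ell$.

**Exchanges.** Consider the following weighted family.

- For each short sequence, exchange all its $A$-points for its $O$-points. Give this exchange weight 1.
- For each window of $p$ consecutive $A$-points in a long sequence, remove the window and insert the $p+1$ adjacent $O$-points. Also remove a spare point outside the sequence with $h$-value at most $5h(A)/\ell$. Give this exchange weight $1/p$.

Each exchange is feasible, because $o(i)$ is inserted whenever $a(i)$ is removed. The total weight is at most $k$. Every point of $O\setminus A$ is inserted with total weight at least 1. Apart from the additional spare removals, every point of $A\setminus O$ is removed with total weight exactly 1. The spare removals have weighted $h$-value at most $5h(A)/p$.

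By (4), the weighted sum of the gains is at least
$$2\Big(1-\frac1p\Big)h(O)-2\Big(1+\frac1p\Big)\Big(1+\frac5p\Big)h(A).$$
Here we included $A\cap O$ in both terms, which only lowers the expression. Negative type, applied to the difference of the indicator vectors of $O$ and $A$, gives $2h(O)\ge\mathsf{div}(O)+\mathsf{div}(A)$. The weighted sum is therefore at least
$$\Big(1-\frac1p\Big)\mathsf{div}(O)-\Big(1+\frac{16}p\Big)\mathsf{div}(A).$$

As long as $\mathsf{div}(A)<\frac{p-2}{p+16}\mathsf{div}(O)$, some exchange gains at least $\mathsf{div}(O)/(pk)$. Within $pk$ rounds we thus reach $\mathsf{div}(A)\ge\frac{p-2}{p+16}\mathsf{div}(O)$. Taking $p$ to be a sufficiently large constant completes the proof. □

### A.8 Proof of Theorem 5, Part 3

*Proof.* Let $D$ be the dimension and $O$ an optimal $\alpha$-fair set. As in the unconstrained scheme of [8], we measure distances from a median of $O$. Let $z\in O$ minimize $\Phi=\sum_{o\in O}d(o,z)$, so that $\mathsf{div}(O)\ge k\Phi$.

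Put $K=(3+2/\varepsilon)^D$ and $T=\lceil2K/\varepsilon\rceil$. If $k\le T+1$, enumerate all $k$-sets. Otherwise guess the set $Q$ consisting of $z$ and the $T$ points of $O$ farthest from $z$. Every other point of $O$ is within distance $\Phi/T$ of $z$.

Run FILTER(2), scanning only the points $x$ with $d(x,Q)>2\rho(x)$. Every $k$-set containing $Q\cup C$ is $2\alpha$-fair. The regions are disjoint and miss $Q$. Choose $o_i\in O\cap B_i$, with $o_i=c_i$ if $c_i\in O$. Since $d(c_i,z)>2\rho_i$, we have
$$\rho_i<d(o_i,z)\le\Phi/T.$$
Replacing each $o_i$ by $c_i$ gives a $k$-set containing $Q\cup C$ and loses at most $2k\sum_i\rho_i$ in diversity.

The indices with $\rho_i\le\varepsilon\,d(o_i,z)$ contribute at most $\varepsilon\Phi$ to $\sum_i\rho_i$. Among the other indices, consider those with $\rho_i\in(s/2,s]$. Their centers are pairwise more than $s$ apart and lie within distance $s(1+1/\varepsilon)$ of $z$. By a volume comparison, there are at most $K$ of them. Summing over $s=2^{-j}\Phi/T$ for $j\ge0$, these indices contribute at most $2K\Phi/T\le\varepsilon\Phi$.

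The total loss is thus at most $4\varepsilon k\Phi\le4\varepsilon\,\mathsf{div}(O)$. For each guess with $|Q\cup C|\le k$, apply Fact 1 to the partition matroid whose bases are the $k$-sets containing $Q\cup C$, and return the best result. Rescaling $\varepsilon$ gives the scheme. □
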